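# Characterizing Allocation Without Money: A Prices-First Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuum of agents, each of whom receives a lottery over finitely many services and pays nothing. Ashlagi and Shi (2016) proved that if the distribution of utilities is continuous and has full relative support, then every incentive-compatible and Pareto-efficient allocation rule is a competitive equilibrium with equal incomes. We prove this theorem in about a page, using one separating hyperplane and the intermediate value theorem. The proof needs full relative support but not continuity of the distribution. We also give a short proof of their companion theorem: when every ranking has positive mass, incentive-compatible and ordinally efficient rules have the lottery-plus-cutoff form.

*Keywords:* market design; assignment; large markets; equal incomes; incentive compatibility

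## 1. Introduction

School seats, dormitory rooms, and places in courses are usually assigned rather than sold. A planner who wants such assignments to reflect private preferences can imitate a market. She posts a price for each service, gives everyone the same budget of artificial currency, and lets each agent buy a lottery. The outcome is called a competitive equilibrium with equal incomes (CEEI).

The main theorem of Ashlagi and Shi (2016, Theorem 1) says that in a large market with sufficiently diverse preferences, every incentive-compatible and Pareto-efficient rule has this form. This reduces the choice of a mechanism to the choice of finitely many prices.

Their proof studies the closed convex hull of the lotteries that the rule offers. It shows that two different supporting hyperplanes touching this set in the interior of the simplex would allow two groups of agents to trade profitably. The trade must involve positive masses, remain in the simplex, and balance exactly. The full argument takes an induction and four lemmas, and it uses Lyapunov's convexity theorem and several quantitative constructions of cones.

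We find the prices first, by separation. There is then no need to balance a trade, because a contradiction follows from a single group of agents who can be made better off at lower cost. The crux is that if even one agent prefers an affordable lottery to her own, then such a group exists. We define the group by two strict inequalities between continuous functions, so it is open, and its positive mass comes directly from the support assumption.

The proof yields the entire original conclusion: the prices are strictly positive, possibly infinite, and the assigned lottery is optimal at every utility vector. It uses none of the original lemmas, and it allows the distribution to have atoms.

### 1.1. Related Literature

Three lines of work bear on this paper. The first concerns artificial-currency markets for lotteries, introduced by Hylland and Zeckhauser (1979). The closest work is Ashlagi and Shi (2016), whose proof is the only one we know of the cardinal characterization in this model. We keep two of its devices: pricing unused services at infinity, and improving a rule by giving one lottery to a whole set of agents. Miralles and Pycia (2017) show that the characterization does not carry over asymptotically to large finite markets, because agents can be satiated. Tokarski (2026) studies CEEI in a related model without the unit-demand constraint, where almost every agent buys just one good.

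The second line is welfare economics. Deriving prices by separating the set of aggregate improvements from the origin is the classical argument for the second welfare theorem (Arrow 1951). See Aumann (1964) for separation in continuum economies, and Miralles and Pycia (2021) for assignment problems. The plan of obtaining prices from efficiency, and then equal incomes from incentives or absence of envy, is also old. Varian (1976), Hammond (1979), Kleinberg (1980), and Champsaur and Laroque (1981) pursue it in exchange economies under smoothness assumptions. We also use the familiar fact that an incentive-compatible allocation is a subgradient of indirect utility (see Rochet 1987). Our contribution is Step 3 of Appendix A.1, which carries out this plan when allocations may jump, lie on the boundary of the simplex, or satiate their recipients.

The third line concerns ordinal mechanisms. The connection between ordinal efficiency and the absence of trading cycles is due to Bogomolnaia and Moulin (2001), and our ordinal proof is an application of their idea. Related large-market characterizations appear in Liu and Pycia (2013) and Ashlagi and Shi (2014).

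## 2. The Large-Market Model

Ashlagi and Shi allow several observable types of agents. Their characterizations treat each type separately, so we fix one type and omit it from the notation.

Let $S$ be a finite nonempty set of services, and let

$$\Delta=\Big\{p\in\mathbb R^S:\ p\ge 0,\ \sum_{s\in S}p_s=1\Big\}$$

be the set of lotteries. An agent with utility vector $u\in U=\mathbb R^S$ values the lottery $p$ at $u\cdot p$. The population is described by a finite nonzero Borel measure $F$ on $U$. We write $\mathbf 1$ for the all-ones vector and call its multiples *constant*.

## 3. Cardinal Mechanisms

An *allocation rule* is an $F$-measurable map $x:U\to\Delta$. It is *incentive compatible* if

$$u\cdot x(u)\ge u\cdot x(w)\qquad\text{for all }u,w\in U.$$

A rule $y$ *dominates* $x$ if $u\cdot y(u)\ge u\cdot x(u)$ for all $u$, with strict inequality on a set of positive measure. The rule $x$ is *Pareto efficient* if no rule $y$ that dominates it has $\int y\,dF=\int x\,dF$. A rule that is incentive compatible and Pareto efficient is *valid*.

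### 3.1. Characterization of Valid Cardinal Rules

Preferences over lotteries depend only on the direction of the projection of $u$ onto the subspace $D=\{d\in\mathbb R^S:\mathbf 1\cdot d=0\}$. The support assumption says that no open set of directions is missing from the population.

**Definition 1 (Full Relative Support).** The measure $F$ has *full relative support* if, for every nonempty relatively open subset $O$ of the unit sphere of $D$, it gives positive mass to

$$\{\lambda d+\mu\mathbf 1:\ d\in O,\ \lambda>0,\ \mu\in\mathbb R\}.$$

We use the assumption in the following form, obtained by taking $O$ to be the intersection of $A$ with that sphere.

> **(R)** If $A\subseteq U$ is nonempty and open, contains no constant vector, and is invariant under $u\mapsto\lambda u+\mu\mathbf 1$ for all $\lambda>0$ and $\mu\in\mathbb R$, then $F(A)>0$.

**Theorem 1.** *Suppose that $F$ has full relative support, and let $x$ be an incentive-compatible and Pareto-efficient allocation rule. Then there is a price vector $a\in(0,\infty]^S$ such that, with the convention $\infty\cdot0=0$,*

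$$x(u)\in\arg\max\{u\cdot p:\ p\in\Delta,\ a\cdot p\le1\}\qquad\text{for every }u\in U.$$

This is Theorem 1 of Ashlagi and Shi (2016) without the hypothesis that $F$ is continuous.

The complete proof is in Appendix A.1, and its idea is as follows. Efficiency gives prices $q$ at which no dominating rule is cheaper than $x$. By incentive compatibility, the agent whose utility vector is $q$ itself receives the most expensive lottery. We take its cost as the common budget.

Suppose that some agent $v$ prefers a lottery $p$ that costs less than the budget to her own. Move her utility along the ray $v+tq$, giving her a growing taste for expensive services. For large $t$, she prefers her assignment to $p$. So there is a point on the ray where her assignment has gained on $p$ but has not yet caught up. Since it has gained, it costs more than $p$. Since it has not caught up, she still prefers $p$. These conditions persist on an open cone of agents, and giving $p$ to all of them is an improvement that saves money. This contradicts the choice of $q$.

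## 4. Ordinal Mechanisms

Let $\Pi$ be the set of strict rankings of $S$, with $\pi(k)$ denoting the $k$th choice under $\pi$. A utility vector is *consistent* with $\pi$ if $u_{\pi(1)}>\dots>u_{\pi(|S|)}$. In this section, almost every agent has strict preferences, and $F(\pi)$ is the mass of utility vectors consistent with $\pi$. The *top sets* of $\pi$ are the sets $\{\pi(1),\dots,\pi(k)\}$ for $1\le k\le|S|$.

An *ordinal rule* is a map $x:\Pi\to\Delta$. Write $x_M(\pi)=\sum_{s\in M}x_s(\pi)$. The rule is *incentive compatible* if $u\cdot x(\pi)\ge u\cdot x(\sigma)$ for all rankings $\pi,\sigma$ and all $u$ consistent with $\pi$. It is *ordinally efficient* if no ordinal rule $y$ satisfies both of the following:

- $\sum_\pi F(\pi)y(\pi)=\sum_\pi F(\pi)x(\pi)$;
- $y_M(\pi)\ge x_M(\pi)$ for every $\pi$ and every top set $M$ of $\pi$, with at least one strict inequality at a ranking of positive mass.

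### 4.1. Characterization of Valid Ordinal Rules

**Theorem 2 (Ashlagi and Shi 2016, Theorem 2).** *Suppose that $F(\pi)>0$ for every $\pi\in\Pi$, and let $x$ be an incentive-compatible and ordinally efficient ordinal rule. Then there are cutoffs $a\in[0,1]^S$ such that*

$$x_{\pi(k)}(\pi)=\max_{j\le k}a_{\pi(j)}-\max_{j<k}a_{\pi(j)}\qquad\text{for all }\pi\text{ and }k,$$

*where an empty maximum is zero.*

Such a rule is called *lottery-plus-cutoff*. It can be run by drawing a uniform number in $[0,1]$ for each agent and giving her the best service whose cutoff is at least that number.

The proof, in Appendix A.2, takes $a_s$ to be the largest probability of $s$ that any report obtains. If the formula failed, there would be a set of services in which each service is the first choice of some agents who hold a share of another service in the set. These agents could trade along a cycle. The polymatroid description of incentive compatibility used in the original proof is not needed.

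## 5. Discussion

Each hypothesis of Theorem 1 has a distinct role in the proof. Efficiency supplies the prices. Incentive compatibility turns a comparison of indirect utilities into a comparison of costs. Full relative support gives positive mass to one open set. The separation step uses neither incentives nor support and says nothing about equal incomes, which are established by the elementary argument that follows it.

Continuity of $F$ enters the original proof through Lyapunov's theorem, which makes a set of averages over groups of agents convex. The only set whose convexity we need is the set of aggregate improvements, and it is convex because lotteries can be mixed.

We have not addressed the computational and empirical results of Ashlagi and Shi (2016).

## Appendix A. Proofs

### A.1. Cardinal Characterization

We use the finite-dimensional separation theorem in the following form. *If $K$ is a convex subset of a Euclidean space $E\ne\{0\}$ and $0\notin K$, then some nonzero $q\in E$ satisfies $q\cdot z\ge0$ for all $z\in K$.* The set $K$ need not be closed (Rockafellar 1970, Theorem 11.3), and the statement is trivial when $K$ is empty.

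**Proof of Theorem 1.** Let $S_0$ be the set of services $s$ with $x_s(u)>0$ for at least one $u$. Let $\Delta_0$ and $D_0$ consist of the vectors in $\Delta$ and $D$, respectively, that vanish outside $S_0$. If $S_0$ has one element, price it at $1$ and all other services at $\infty$. Assume from now on that $|S_0|\ge2$, so that $D_0\neq\{0\}$.

*Step 1: Prices.* The set

$$K=\Big\{\int(y-x)\,dF:\ y:U\to\Delta_0\text{ is a rule that dominates }x\Big\}\subseteq D_0$$

is convex, because a mixture of two rules that dominate $x$ also dominates $x$. By efficiency, $0\notin K$. Hence there is a nonzero $q\in D_0$ with

$$q\cdot z\ge0\qquad\text{for all }z\in K.\tag{1}$$

*Step 2: The budget.* Put $b=q\cdot x(q)$. Incentive compatibility at the utility vector $q$ gives $q\cdot x(u)\le b$ for every $u$.

The coordinates of $q$ on $S_0$ sum to zero and are not all zero, so they are not all equal. Some $x(u)$ gives positive probability to a most expensive service in $S_0$. Therefore $b>\min_{s\in S_0}q_s$.

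*Step 3: Every assignment is optimal within the budget.* Suppose that $v\cdot p>v\cdot x(v)$ for some $v\in U$ and some $p\in\Delta_0$ with $q\cdot p\le b$. By mixing $p$ with a small probability of a cheapest service in $S_0$, we may assume that $q\cdot p<b$. Define

$$g(u)=u\cdot\big(x(u)-p\big)=\max_{w\in U}\ u\cdot\big(x(w)-p\big),\tag{2}$$

where the second equality is incentive compatibility. The vectors $x(w)-p$ are uniformly bounded and orthogonal to $\mathbf 1$. Thus $g$ is Lipschitz continuous, vanishes at constant vectors, and satisfies $g(\lambda u+\mu\mathbf 1)=\lambda g(u)$ for $\lambda>0$ and $\mu\in\mathbb R$. Consequently the set

$$A=\bigcup_{t>0}\big\{u\in U:\ g(u-tq)<g(u)<0\big\}$$

is open, contains no constant vector, and is invariant under $u\mapsto\lambda u+\mu\mathbf 1$ (replace $t$ by $\lambda t$).

The set $A$ is also nonempty. Indeed, $g(v)<0$, while taking $w=q$ in (2) gives

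$$g(v+tq)\ \ge\ v\cdot\big(x(q)-p\big)+t\,(b-q\cdot p)\ \longrightarrow\ \infty\qquad(t\to\infty).$$

By the intermediate value theorem, $g(v)<g(v+tq)<0$ for some $t>0$, and then $v+tq\in A$. By (R), $F(A)>0$.

Now take any $u\in A$, with a corresponding $t>0$. Since $g(u)<0$, this agent strictly prefers $p$ to $x(u)$. Moreover, by (2),

$$g(u)\ >\ g(u-tq)\ \ge\ (u-tq)\cdot\big(x(u)-p\big)\ =\ g(u)+t\,q\cdot\big(p-x(u)\big),$$

so $q\cdot(p-x(u))<0$. The rule $y$ that equals $p$ on $A$ and $x$ elsewhere therefore dominates $x$, takes values in $\Delta_0$, and has $q\cdot\int(y-x)\,dF<0$. This contradicts (1).

*Step 4: Normalization.* Set $a_s=1+\varepsilon(q_s-b)$ for $s\in S_0$, with $\varepsilon>0$ small enough that these numbers are positive. Set $a_s=\infty$ for $s\notin S_0$. Then

$$\{p\in\Delta:\ a\cdot p\le1\}=\{p\in\Delta_0:\ q\cdot p\le b\}.$$

For every $u$, the lottery $x(u)$ lies in this set by Step 2 and maximizes $u\cdot p$ over it by Step 3. $\square$

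### A.2. Ordinal Characterization

**Proof of Theorem 2.** If $M$ is a top set of $\pi$, its indicator vector is a limit of utility vectors consistent with $\pi$. Incentive compatibility therefore gives

$$x_M(\pi)\ge x_M(\sigma)\qquad\text{for all }\sigma\in\Pi.\tag{3}$$

Let $a_s=\max_\sigma x_s(\sigma)$. It suffices to prove that $x_M(\pi)=\max_{s\in M}a_s$ whenever $M$ is a top set of $\pi$, since subtracting these identities for consecutive top sets gives the theorem. By (3), $x_M(\pi)\ge\max_{s\in M}a_s$. Suppose that this inequality is strict.

For each $s\in M$, choose a ranking $\sigma_s$ that puts $s$ first and has $M$ as a top set. Applying (3) to $\sigma_s$ gives

$$x_M(\sigma_s)\ge x_M(\pi)>a_s\ge x_s(\sigma_s).$$

So $x(\sigma_s)$ gives positive probability to some service $n(s)\in M\setminus\{s\}$. Since $M$ is finite, the map $n:M\to M$ has a cycle $C$.

For each $s\in C$, change the lottery $x(\sigma_s)$ by moving probability $\varepsilon/F(\sigma_s)$ from $n(s)$ to $s$. The rankings $\sigma_s$ are distinct, so this defines an ordinal rule for small $\varepsilon>0$. Each service in $C$ gains total mass $\varepsilon$ and loses total mass $\varepsilon$, so the aggregate allocation is unchanged. Every changed lottery moves probability to its holder's first choice. This contradicts ordinal efficiency. $\square$
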